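\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mst}{mst}

\title{What a short panel reveals about a latent spillover network: exact thresholds for all local network statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many periods are needed to learn any local statistic of a latent spillover network of bounded degree, such as its density, degree distribution or clustering. Suppose there are $N$ units, $T$ periods and links of strength about $\rho$. The numbers of links and of reciprocated pairs per unit can be estimated with error $\exp(-cT\rho^2)$, however large $N$ is. Every local statistic that is not an affine combination of these two requires $T\rho^2$ of order $\log N$. For weak links of common strength we find the exact threshold and minimax exponent for every statistic, through a minimum spanning tree problem. Triangles, for example, require $T\rho^2=\frac13\log N$. All thresholds lie below $2\log N$, in a range where no procedure can locate a positive fraction of the links. As an application, one can test whether a network became sparser after a break of unknown date when $T$ grows arbitrarily slowly.
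\end{abstract}

\section{Introduction}

Economists who estimate a spillover network from panel data seldom rest their conclusions on a single link. They report how dense the network is, how many units act as sources, and whether links are reciprocated or clustered. Okui, Sun and Wang (2025), henceforth OSW, are a case in point. They let a latent network change at an unknown date and find that the density of cross-country R\&D spillovers fell by about half after 2009. The finding comes from counting links selected by the Lasso, with about 28 years before the break and 10 after it. How long must a regime last before a given feature of its network can be learned?

The usual route is to recover the network link by link. With links of strength $\rho$ relative to the noise, this needs $T\rho^2$ of order $\log N$ (Wainwright, 2009), and the theory in OSW needs $T>N$. In shorter samples, a count of selected links reflects the sample size as well as the network. In DGP 1.1 of OSW's Table 2, with $N=30$ and $T=50$, the density is 0.25 in both regimes. The reported selection rates imply estimated densities near 0.30 in the shorter regime and 0.46 in the longer one. Such counts are hard to correct. In a sparse network, absent links outnumber present ones by a factor of order $N$, so one would need to know the false selection probability to within $o(1/N)$.

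We avoid selection altogether. We replace the indicator of a link by a polynomial that vanishes at zero and estimate that polynomial without bias. Absent links then contribute no bias at all, whatever the error distribution. Matching lower bounds lead to two results, each covering every local statistic of a bounded-degree network.

The first is a dichotomy (Theorem~\ref{th:order}). Statistics determined by pairs of units are consistently estimable if and only if $T\rho^2\to\infty$, with no restriction on the growth of $N$. For all other local statistics, $T\rho^2$ of order $\log N$ is necessary and sufficient.

The second, our main result, gives the exact constants (Theorem~\ref{th:sharp}). Let all links have the same strength $\rho\to0$, and let $T\rho^2/\log N\to\kappa$. The frequency of a connected pattern $H$ with link set $E$ can be learned if $\kappa>\kappa_H$ and cannot if $\kappa<\kappa_H$, where
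\begin{equation}\label{eq:kappa}
\kappa_H=\max_{p\in[0,1]^E,\ p\neq0}\ \frac{2\{\mst_H(p)-1\}}{\sum_{e\in E}p_e(1+p_e)}.
\end{equation}
Here $\mst_H(p)$ is the weight of a minimum spanning tree of $H$ under weights $p$, with directions ignored. The threshold of a general statistic is the largest threshold among the patterns in its expansion. We also obtain the exponent of the minimax error above the threshold, down to the level $N^{-1/2}$.

This paper relates to three strands of literature. The first estimates latent networks from panels (Manresa, 2016; de Paula, Rasul and Souza, 2025; OSW; Juodis, Kapetanios and Sarafidis, 2026) and aims at the links themselves. At the other extreme, Boot and Juodis (2026) test for the presence of peer effects in short panels without identifying the network. Neykov, Lu and Liu (2019) test structural properties of graphical models at signal strengths comparable to those needed for recovery. We characterize what can be estimated between detection and recovery.

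The second strand counts signals that cannot be located (Ingster, 1997; Donoho and Jin, 2004; Cai, Jin and Low, 2007). For a single link, our exponent is the one that Cai, Jin and Low's formula gives for $N$ signals among $N^2$ independent normal observations. Elimelech and Huleihel (2023) study the detection of a hidden matching between two Gaussian databases, where the boundary is also free of $N$. In our problem the $N^2$ link statistics are built from only $2NT$ observations, their null distribution is unknown, and candidate copies of a pattern overlap.

The third strand estimates subgraph counts from noisy or sampled networks (Chang, Kolaczyk and Yao, 2022; MacDonald and Kolaczyk, 2026; Klusowski and Wu, 2018). We borrow products of debiased link indicators from the first of these papers, and pairs of networks with matching subgraph counts from the last. Unbiased estimation of an approximating polynomial follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Skeja et al.\ (2026) obtain sharp thresholds for distinguishing planted community models by low-degree tests. Our lower bound also compares two planted models, but it applies to all estimators. To our knowledge, the dichotomy and formula~\eqref{eq:kappa} are new.

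Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the main results. Section~\ref{sec:ext} adds breaks, private effects, correlated covariates and unknown link strength. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Econometric model and network statistics}\label{sec:model}

We start from one regime of the model in OSW, without the private covariate:
\begin{equation}\label{eq:model}
y_t=\alpha+\Gamma x_t+u_t,\qquad t=1,\dots,T.
\end{equation}
The vectors $y_t,x_t,u_t\in\mathbb R^N$ stack outcomes, covariates and errors, and $\alpha$ holds unrestricted fixed effects. The network $G$ of $\Gamma=(\gamma_{ij})$ has a directed link $(i,j)$ whenever $i\ne j$ and $\gamma_{ij}\neq0$. Degrees count both incoming and outgoing links. Distances and connectedness ignore direction. All networks have degree at most a fixed $D$.

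A \emph{local statistic} is an average
\[
\theta(G)=\frac1N\sum_{i=1}^N h(G,i),
\]
where $h$ is a fixed function of the isomorphism class of the subgraph, rooted at $i$, induced by the units within a fixed distance of $i$. Examples are the number of links per unit $\bar d$, the share of units with a given degree, and the average clustering coefficient. Network density is $\bar d/(N-1)$.

A \emph{motif} is a connected directed graph $H=(V,E)$ with at least one link and degree at most $D$. Let $n_H(G)$ count the subgraphs of $G$, induced or not, that are isomorphic to $H$. By Lemma~\ref{lem:mobius}, every local statistic has an expansion
\begin{equation}\label{eq:expand}
\theta(G)=c_0+\frac1N\sum_{H\in\cH_\theta}c_H\,n_H(G),
\end{equation}
where $\cH_\theta$ is a finite set of non-isomorphic motifs and each $c_H\ne0$. We exclude constant statistics. The \emph{order} $v_\theta$ is the largest number of vertices of a motif in $\cH_\theta$. Statistics of order two are the affine combinations of $\bar d$ and the number of reciprocated pairs per unit.

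\section{Estimation method}\label{sec:est}

Let $\rho$ be the smallest link strength. The tuning parameters are a block length $L\ge2$, a degree $K$, and numbers $\tau>0$ and $w>1$. Their values are specified in the proofs. For a Borel set $I\subset\mathbb R$ and $\zeta\sim N(0,1)$, let
\[
g(\gamma)=\Pr(\gamma+w\tau\zeta\in I),
\]
and let $g_K$ be the Taylor polynomial of $g$ at zero of degree $K$. The function $g$ is the selection probability of an idealized Gaussian test.

\begin{algorithm}\label{alg}\
\begin{itemize}
\item[]\textbf{Step 1}: Form $n=\lfloor T/L\rfloor$ disjoint blocks of $L$ periods. In block $k$, compute $\xi_k=(L-1)^{-1}\sum_t(y_t-\bar y)(x_t-\bar x)'$, using block means.

\item[]\textbf{Step 2}: For each link $e$ of $H\in\cH_\theta$, choose a polynomial $q_e$. If link strengths vary, take $I=\{x:|x|\ge\rho/2\}$ and $q_e=g_K-g(0)$. If they all equal $\rho$, take
\begin{equation}\label{eq:qe}
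I=[(1+p_e)\rho,\infty),\qquad q_e=\frac{g_K-g(0)}{g_K(\rho)-g(0)},
\end{equation}
where $p$ is the minimizer in \eqref{eq:psi} below.

\item[]\textbf{Step 3}: Summing over injections $\phi:V\to\{1,\dots,N\}$, define
\[
Q_H(\Gamma)=\frac1{|\mathrm{Aut}(H)|}\sum_\phi\prod_{e\in E}q_e(\gamma_{\phi(e)}).
\]

\item[]\textbf{Step 4}: Obtain $\widehat Q_H$ by replacing each monomial $\gamma_{a_1}\cdots\gamma_{a_r}$ by the average of $\xi_{k_1,a_1}\cdots\xi_{k_r,a_r}$ over distinct blocks $k_1,\dots,k_r$.

\item[]\textbf{Step 5}: Report $\hat\theta=c_0+N^{-1}\sum_Hc_H\widehat Q_H$.
\end{itemize}
\end{algorithm}

\begin{remark}
The normal distribution serves only to design the polynomials. The statistic $\widehat Q_H$ is exactly unbiased for $Q_H(\Gamma)$ without normality. The averages in Step 4 are rescaled coefficients of $\prod_k(1+\sum_{e}z_e\xi_{k,\phi(e)})$ in formal variables $z_e$, so for a fixed $\theta$ they can be computed in polynomial time.
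\end{remark}

\section{Asymptotic properties}\label{sec:theory}

Fix $M\ge3$ and write $\|\cdot\|$ for the spectral norm. Positive constants $c,C$ may depend on $\theta$, $D$ and $M$.

\subsection{A dichotomy for local statistics}

\begin{asu}[Data]\label{a:data}
(i) The pairs $(x_t,u_t)$ are independent over $t$. (ii) The entries of $x_t$ are independent, with time-invariant means, unit variances and fourth central moments at most $M$. (iii) $\E(u_t\mid x_t)=0$ and $\|\Var(u_t\mid x_t)\|\le1$.
\end{asu}

Part (iii) sets the scale on which links are measured. It allows unknown heteroskedasticity and cross-sectional correlation, and it requires only two moments of the errors. Independence in part (ii) holds when the covariate is independently randomized across units. Section~\ref{sec:corr} determines the cost of dropping it.

\begin{asu}[Network]\label{a:net}
The degree of $G$ is at most $D$, $0<\rho\le1/(2D)$, and one of the following holds. (W) $\|\Gamma\|\le M$ and $\rho\le|\gamma_{ij}|\le M\rho$ on every link. (U) $\gamma_{ij}=\rho$ on every link and $\gamma_{ii}=0$ for all $i$.
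\end{asu}

The weighted case (W) allows unknown strengths, signs and own effects. It contains the unweighted case (U), in which $\|\Gamma\|\le D\rho$. Let $R_W(\theta)$ and $R_U(\theta)$ be the minimax root mean squared errors (RMSE),
\[
\inf_{\hat\theta}\sup\,[\E\{\hat\theta-\theta(G)\}^2]^{1/2},
\]
over all distributions satisfying Assumption~\ref{a:data} and the corresponding case of Assumption~\ref{a:net}.

\begin{theorem}\label{th:order}
For every local statistic of order $v$, and all $N$, $T$ and $\rho$,
\[
c\min\{1,N^{v/2-1}\exp(-CT\rho^2)\}-N^{-1/2}\le R_U(\theta)\le R_W(\theta)\le CN^{v/2-1}\exp(-cT\rho^2).
\]
\end{theorem}

When $v=2$, the upper bound does not involve $N$. As $N\to\infty$, such statistics are consistently estimable exactly when $T\rho^2\to\infty$. When $v\ge3$, a large multiple of $\log N$ suffices and a small multiple does not. No local statistic has an intermediate requirement.

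\subsection{Exact thresholds and minimax exponents}

For a motif $H$ and $\kappa>0$, define
\begin{equation}\label{eq:psi}
\Psi_H(\kappa)=\min_{p\in[0,1]^E}\Big\{1-\mst_H(p)+\frac\kappa2\sum_{e\in E}p_e(1+p_e)\Big\}.
\end{equation}
The problem is strictly convex, and $p=0$ shows that $\Psi_H\le1$. By \eqref{eq:kappa}, $\Psi_H(\kappa)$ has the sign of $\kappa-\kappa_H$. Put $\Psi_\theta=\min_{H\in\cH_\theta}\Psi_H$ and $\kappa_\theta=\max_{H\in\cH_\theta}\kappa_H$.

\begin{theorem}\label{th:sharp}
Let $N\to\infty$, $\rho\to0$ and $T\rho^2/\log N\to\kappa\in(0,\infty)$. For every local statistic:
\begin{itemize}
\item[(a)] if $\kappa<\kappa_\theta$, then $\liminf R_U(\theta)>0$;
\item[(b)] if $\kappa>\kappa_\theta$, then $R_U(\theta)+N^{-1/2}=N^{-\Psi_\theta(\kappa)/2+o(1)}\to0$.
\end{itemize}
Algorithm~\ref{alg} attains the exponent in (b) to within any prescribed margin.
\end{theorem}

The theorem covers every growth rate with $T/\log N\to\infty$, including panels in which $T$ is much smaller than $N$. The lower bound uses Gaussian data whose error covariance is within $O(\rho^2)$ of the identity. For common motifs the threshold has a closed form.

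\begin{proposition}\label{pr:closed}
Suppose $H$ has $v$ vertices and admits a random spanning tree that contains each link with the same probability, as trees, cycles and complete graphs do. Then $\kappa_H=(v-2)/|E|$ if $v\le4$, and $\kappa_H=2(\sqrt v-1)^2/|E|$ if $v\ge4$.
\end{proposition}

\begin{center}
\begin{tabular}{ll}
\hline\hline
Statistic (per unit) & $\kappa_\theta$\\
\hline
Links; reciprocated pairs & $0$\\
Triangles & $1/3$\\
Squared number of recipients of a unit's spillovers & $1/2$\\
Cycles of length $v\ge4$ & $2(1-v^{-1/2})^2$\\
Units that generate any spillover ($D\ge3$) & $2(\sqrt{D+1}-1)^2/D$\\
\hline
\end{tabular}
\end{center}

The last row follows by inclusion and exclusion over stars with up to $D$ links. OSW report both density and the share of countries that generate spillovers, and the table shows that the second needs much more data. The closed form coincides with the Ingster--Donoho--Jin boundary for $N$ signals among $N^v$ tuples. For other motifs that boundary can be too low, because tuples that contain part of a true copy add noise. For a triangle with a pendant link it gives $1/2$, whereas \eqref{eq:kappa} gives $4/(3+2\sqrt6)$.

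Since $\mst_H(p)\le\sum_ep_e$, every $\kappa_\theta$ is strictly below 2. In that range the links themselves cannot be found.

\begin{proposition}\label{pr:links}
Suppose $N\to\infty$ and $\limsup T\log\{1/(1-\rho^2)\}/\log N<2$. For any procedure that lists $O(N)$ ordered pairs, there is a model of type (U) with $\lfloor N/4\rfloor$ links in which the expected number of true links on the list is $o(N)$.
\end{proposition}

\section{Breaks, correlated covariates and unknown strength}\label{sec:ext}

\subsection{Did the network become sparser?}

We now restore the break and the private effect of OSW:
\[
y_t=\alpha+\Gamma_Bx_t\mathbf 1(t\le b)+\Gamma_Ax_t\mathbf 1(t>b)+z_t\delta+u_t,\qquad z_t=\eta+\Pi x_t+\varepsilon_t.
\]

\begin{asu}[Structural break]\label{a:break}
(i) The triples $(x_t,u_t,\varepsilon_t)$ are i.i.d., and $x_t$ satisfies Assumption~\ref{a:data}(ii). (ii) The pair $(u_t,\varepsilon_t)$ is independent of $x_t$. Each of the two vectors has mean zero, a covariance matrix of norm at most one, and entries with fourth moments at most $M$. Also $\E u_{it}\varepsilon_{it}=0$ and $\E\varepsilon_{it}^2\ge1/M$. (iii) $|\delta|,\|\Pi\|\le M$, and $\Gamma_B,\Gamma_A$ satisfy Assumption~\ref{a:net}(W) with a fixed $\rho$. (iv) $a_0\le b/T\le1-a_0$ for a known $a_0>0$.
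\end{asu}

\begin{proposition}\label{pr:break}
Under Assumption~\ref{a:break}, there are estimators of the links per unit in the two regimes such that
\[
\Pr\big(|\hat d_B-\bar d_B|+|\hat d_A-\bar d_A|>\exp(-cT)\big)\le C/T.
\]
The constants may depend on $\rho$ and $a_0$, but not on $N$ or $b$.
\end{proposition}

Reject $\bar d_A\ge\bar d_B$ when $\hat d_B-\hat d_A>1/T$. As $T\to\infty$, the size of this test tends to zero and its power against $\bar d_B-\bar d_A\ge2/T$ tends to one, uniformly in $N$. The break date is never estimated, and $\Pi$ need not be sparse.

\subsection{Correlated covariates}\label{sec:corr}

\begin{proposition}\label{pr:corr}
Consider case (W) with $\gamma_{ii}=0$ and $D\ge2$. In place of Assumption~\ref{a:data}(ii), let $x_t$ be i.i.d.\ Gaussian with unknown covariance $\Sigma$. Suppose its eigenvalues lie in $[1/M,M]$ and $\Sigma^{-1}$ has at most $D+1$ nonzero entries per row. As $N\to\infty$, the minimax RMSE for $\bar d$ tends to zero if $T\ge C\log N$ and $T\rho^2\to\infty$. It stays away from zero if $T\le c\log N$ or if $T\rho^2$ is bounded.
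\end{proposition}

Unknown correlation therefore brings back $\log N$, but additively. Counting links to a fixed accuracy takes on the order of $\log N+\rho^{-2}$ periods, whereas locating them takes at least on the order of $\rho^{-2}\log N$.

\subsection{Unknown link strength}

\begin{proposition}\label{pr:rho}
In case (U), suppose only that $\rho\in[\rho_0,M\rho_0]$ for a known $\rho_0\to0$. If $N\to\infty$ and $T\rho_0^2/\log N\to\kappa\in(\kappa_\theta,\infty)$, then $\theta$ is uniformly consistently estimable.
\end{proposition}

The thresholds thus do not rely on exact knowledge of the common strength.

\section{Conclusion}\label{sec:conc}

A panel that is too short to locate links can still reveal the shape of the network. Density and reciprocity need a number of periods that does not grow with $N$. Every other local statistic needs order $\log N$ periods, and for weak links of common strength the constant is given by \eqref{eq:kappa}.

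Two questions remain open. One is the exact constant when strengths vary across links or do not vanish, where we determine only the order. The other is serial dependence, since our unbiasedness argument uses independent blocks. We have also not optimized the constants in Theorem~\ref{th:order}, and our results neither confirm nor overturn the empirical finding of OSW.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Boot, T. and A. Juodis (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Cai, T. T., J. Jin and M. G. Low (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chang, J., E. D. Kolaczyk and Q. Yao (2022). Estimation of subgraph densities in noisy networks. \emph{J. Amer. Statist. Assoc.} 117, 361--374.

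de Paula, \'A., I. Rasul and P. Souza (2025). Identifying network ties from panel data: theory and an application to tax competition. \emph{Rev. Econ. Stud.} 92.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Elimelech, D. and W. Huleihel (2023). Phase transitions in the detection of correlated databases. arXiv:2302.03380.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Juodis, A., G. Kapetanios and V. Sarafidis (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Klusowski, J. M. and Y. Wu (2018). Counting motifs with graph sampling. arXiv:1802.07773.

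Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

MacDonald, P. W. and E. D. Kolaczyk (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.

Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.

Neykov, M., J. Lu and H. Liu (2019). Combinatorial inference for graphical models. \emph{Ann. Statist.} 47, 795--827.

Okui, R., Y. Sun and W. Wang (2025). Recovering latent linkage structures and spillover effects with structural breaks in panel data models. arXiv:2501.09517.

Skeja, A., D. Guti\'errez Espinoza, F. Skerman and A. S. Wein (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

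Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 5728--5741.
\par}

\appendix
\bigskip
\begin{center}{\Large Appendix}\end{center}

We write $\langle A,B\rangle=\tr(A'B)$, $\|A\|_F^2=\langle A,A\rangle$ and $\bar\Phi(x)=\Pr(\zeta>x)$. For $F\subseteq E$, $k(F)$ is the number of components of $(V,F)$. The letter $Z$ denotes a standard complex normal variable, or an array of independent ones, so that $\E Z^a\bar Z^b=a!\,\mathbf 1(a=b)$. For an entire function $q$ that is real on $\mathbb R$, and real $\gamma$, set
\begin{equation*}
\sigma^2(q,\gamma)=\E|q(\gamma+\tau Z)-q(\gamma)|^2=\sum_{r\ge1}\tau^{2r}q^{(r)}(\gamma)^2/r!.\tag{$*$}
\end{equation*}

\section{Properties of the polynomial estimator}

\begin{lemma}\label{lem:block}
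Under Assumption~\ref{a:data}, the $\xi_k$ are independent, and for every matrix $A$,
\begin{equation}\label{eq:score}
\E\xi_k=\Gamma,\qquad \Var\langle A,\xi_k\rangle\le s^2\|A\|_F^2,
\end{equation}
with $s^2=(1+M\|\Gamma\|^2)/(L-1)$.
\end{lemma}

\begin{proof}
With $\tilde x_t=x_t-\bar x$, we have $(L-1)\langle A,\xi_k\rangle=\sum_tu_t'A\tilde x_t+\sum_t\tilde x_t'\Gamma'A\tilde x_t$. The first sum has mean zero given the covariates, so it is uncorrelated with the second. Its variance is at most $\sum_t\E\|A\tilde x_t\|^2=(L-1)\|A\|_F^2$. The second sum is a quadratic form in independent standardized variables. Its matrix is the Kronecker product of $\Gamma'A$ and a projection of rank $L-1$. Its mean is therefore $(L-1)\langle A,\Gamma\rangle$, and its variance is at most $M(L-1)\|\Gamma'A\|_F^2$.
\end{proof}

The next lemma lets us bound variances as though all $N^2$ entries of $\Gamma$ were observed with independent noise.

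\begin{lemma}\label{lem:transfer}
Let $\xi_1,\dots,\xi_n$ be independent arrays satisfying \eqref{eq:score}. Let $Q$ be a real polynomial of degree $K'<n$, define $\widehat Q$ as in Step 4, and let $\tau^2\ge s^2/(n-K')$. Then $\E\widehat Q=Q(\Gamma)$ and
\[
\Var\widehat Q\le\E|Q(\Gamma+\tau Z)-Q(\Gamma)|^2.
\]
\end{lemma}

\begin{proof}
Let $(n)_r=n!/(n-r)!$. Expanding each monomial around $\Gamma$ gives the Hoeffding (1948) decomposition
\[
\widehat Q-Q(\Gamma)=\sum_{r=1}^{K'}\frac1{(n)_r}\sum_{k_1<\dots<k_r}\nabla^rQ(\Gamma)[\xi_{k_1}-\Gamma,\dots,\xi_{k_r}-\Gamma].
\]
The terms are centered and mutually orthogonal. A tensor product of $r$ covariance operators, each of norm at most $s^2$, has norm at most $s^{2r}$. Hence, with $\beta$ a multi-index,
\[
\Var\widehat Q\le\sum_{r=1}^{K'}\frac{s^{2r}\|\nabla^rQ(\Gamma)\|_F^2}{r!\,(n)_r}\le\sum_{\beta\neq0}\frac{\tau^{2|\beta|}\{\partial^\beta Q(\Gamma)\}^2}{\beta!}.
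\]
The last sum equals the claimed bound, by Taylor's formula and the orthogonality of the monomials $Z^\beta$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\mu=\rho/(w\tau)\ge1$. There is $C_0=C_0(w,M)\ge1$ such that, for $K=\lceil C_0\mu^2\rceil$, every $I$ and all $|\gamma|\le M\rho$,
\[
|g_K(\gamma)-g(\gamma)|\le\exp(-\mu^2),\qquad\sigma(g_K,\gamma)\le\sqrt{g(\gamma)\{1-g(\gamma)\}}+\exp(-\mu^2).
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. Then $g(\gamma)=\E\psi(\gamma+\zeta)$, where $\psi(x)=\Pr(x+\sqrt{w^2-1}\,\zeta\in I)\in[0,1]$. Differentiation gives $g^{(r)}(\gamma)=\E\{\psi(\gamma+\zeta)\mathrm{He}_r(\zeta)\}$, with $\mathrm{He}_r$ the Hermite polynomials. By $(*)$ and Parseval's identity, $\sigma^2(g,\gamma)=\Var\psi(\gamma+\zeta)\le g(\gamma)\{1-g(\gamma)\}$.

The function $g(z)=(2\pi w^2)^{-1/2}\int_I\exp\{-(x-z)^2/(2w^2)\}\,dx$ is entire, and $|g(z)|\le\exp\{|z|^2/(2w^2)\}$. Cauchy's estimates on the circle of radius $\sqrt w|z|$ give
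\[
|g(z)-g_K(z)|\le\frac{w^{-K/2}}{\sqrt w-1}\exp\{|z|^2/(2w)\}.
\]
Since $\E\exp(|\gamma+Z|^2/w)=\frac w{w-1}\exp\{\gamma^2/(w-1)\}$ and $|\gamma|\le Mw\mu$, a large $C_0$ gives $\E|(g-g_K)(\gamma+Z)|^2\le\exp(-2\mu^2)$. The left side equals $(g-g_K)(\gamma)^2+\sigma^2(g-g_K,\gamma)$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:motif}
Let $G$ have degree at most $D$. Suppose $q_e(0)=0$ and $\sigma^2(q_e,0)\le a_e$. Suppose also that $|q_e(\gamma_{ij})|\le4$ and $\sigma^2(q_e,\gamma_{ij})\le b_e$ on every link of $G$. Then
\[
\E|Q_H(\Gamma+\tau Z)-Q_H(\Gamma)|^2\le C\sum_{F_0,F_1}N^{k(E\setminus F_0)}\prod_{e\in F_0}a_e\prod_{e\in F_1}b_e,
\]
where $F_0,F_1\subseteq E$ are disjoint and not both empty.
\end{lemma}

\begin{proof}
Up to a constant factor, the difference is $\sum_{\emptyset\ne F\subseteq E}\sum_\phi Y_{F,\phi}$, where
\[
Y_{F,\phi}=\prod_{e\notin F}q_e(\gamma_{\phi(e)})\prod_{e\in F}\{q_e(\gamma_{\phi(e)}+\tau Z_{\phi(e)})-q_e(\gamma_{\phi(e)})\}.
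\]
Fix $F$. Only maps with $\phi(E\setminus F)\subseteq G$ contribute. The factors in braces are centered, so $Y_{F,\phi}$ and $Y_{F,\phi'}$ are orthogonal unless $\phi(F)=\phi'(F)$.

Because $H$ is connected, each component of $(V,E\setminus F)$ contains an endpoint of a link in $F$. Because degrees in $G$ are bounded, each $\phi$ therefore has at most $C$ contributing maps $\phi'$ with $\phi'(F)=\phi(F)$. Thus $\E|\sum_\phi Y_{F,\phi}|^2\le C\sum_\phi\E|Y_{F,\phi}|^2$.

Classify $\phi$ by $F_0=\{e\in F:\phi(e)\notin G\}$ and put $F_1=F\setminus F_0$. At most $CN^{k(E\setminus F_0)}$ maps send $E\setminus F_0$ into $G$. Each map in the class contributes at most $C\prod_{F_0}a_e\prod_{F_1}b_e$.
\end{proof}

\begin{lemma}\label{lem:weighted}
Let $\xi_1,\dots,\xi_n$ be independent and satisfy \eqref{eq:score}, and let $\rho\le1$. Constants may depend on an upper bound for $s$.
\begin{itemize}
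\item[(a)] If $G$ has degree at most $D$ and $\rho\le|\gamma_{ij}|\le M\rho$ on links, then $n_H(G)/N$ can be estimated with RMSE at most $CN^{|V|/2-1}\exp(-cn\rho^2)$.
\item[(b)] If $|\gamma_{ij}|\in[0,\rho/4]\cup[\rho,M\rho]$ for $i\ne j$ and $\sum_{i\neq j}\gamma_{ij}^2\le dN\rho^2$, then $N^{-1}\#\{(i,j):i\ne j,\ |\gamma_{ij}|\ge\rho\}$ can be estimated with RMSE at most $C(1+d)\exp(-cn\rho^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $w=2$ and $\tau^2=1/(4c_1n)$, so that $\mu^2=c_1n\rho^2$. If $\mu<1$, the estimate zero satisfies both bounds. Otherwise $K\le2C_0c_1n$. For small $c_1$ we have $|E|K\le n/2$ and $\tau^2\ge2s^2/n$, so Lemma~\ref{lem:transfer} applies.

Use $I=\{|x|\ge\rho/2\}$ and $q=g_K-g(0)$, and put $\epsilon=\exp(-\mu^2/64)$. Normal tail bounds give $g\le\epsilon^2$ for $|\gamma|\le\rho/4$, and $1-g\le\epsilon^2$ for $\rho\le|\gamma|\le M\rho$. By Lemma~\ref{lem:taylor}, $\sigma(q,\gamma)\le2\epsilon$ on both ranges, and $|q-1|\le3\epsilon$ on the second.

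For (a), $q(0)=0$ and $n_H(G)\le CN$ imply that the bias of $\widehat Q_H$ is at most $CN\epsilon$. Its variance is at most $CN^{|V|}\epsilon^2$ by Lemma~\ref{lem:motif}.

For (b), use $Q=\sum_{i\ne j}q(\gamma_{ij})$. The variance of $\widehat Q$ is at most $4N^2\epsilon^2$. The large entries contribute bias at most $3dN\epsilon$. For $|\gamma|\le\rho/4$, identity $(*)$ gives $|q''(\gamma)|\le3\epsilon/\tau^2$. Since $q$ is even and vanishes at zero, $|q(\gamma)|\le6\mu^2\epsilon\gamma^2/\rho^2$ there. The small entries therefore contribute bias at most $6dN\mu^2\epsilon$.
\end{proof}

\section{A lower bound for panels of independent clusters}

Call $(x_{it},y_{it})_{t\le T}$ the \emph{record} of unit $i$. Let $H=(V,E)$ be connected, with $v\ge2$ vertices. To each $e\in E$ attach a symmetric $2v\times2v$ matrix $S_e$, indexed by $(x_a,y_a)_{a\in V}$. Its only nonzero entries pair a variable at one end of $e$ with a variable at the other end. Put $S_F=\sum_{e\in F}S_e$ and assume $\|S_F\|<1$ for all $F\subseteq E$. Let $P_F$, with density $\varphi_F$, be the law of $T$ independent draws from $N(0,I+S_F)$. Each single record is standard normal under every $P_F$.

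Let $\emptyset\ne U\subseteq V$, and let $F$ be a set of links within $U$. A \emph{cluster} of type $(U,F)$ consists of $|U|$ records distributed as the $U$-marginal of $P_F$. A \emph{cluster panel} consists of independent clusters with $N$ units in total. Fix a function $f$ with $f(\emptyset)=0$. The target is $N^{-1}\sum f(F)$, summed over clusters. For a partition $\cP$ of $V$, let $|\cP|$ be its number of cells and $F_\cP$ the links of $F$ that lie within cells.

\begin{proposition}\label{pr:lower}
Suppose $c_H:=\sum_{F\subseteq E}(-1)^{|E\setminus F|}f(F)\ne0$, and let
\[
J=N^2\sum_{F\subseteq E}\int\frac{\varphi_F^2}{\max_\cP N^{|\cP|}\varphi_{F_\cP}}.
\]
The minimax RMSE $R$ over cluster panels satisfies $R+N^{-1/2}\ge c\min(1,J^{-1/2})$, where $c$ depends only on $H$ and $f$.
\end{proposition}

\begin{proof}
We hide a change in the number of copies of $H$ among fragments of $H$ of every shape. For a signed measure, $\|\cdot\|_{TV}$ denotes the total mass of its absolute value.

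\emph{Step 1: the background.} Let $N_0=N/(v2^{v+2})$. Independently for each nonempty $U\subseteq V$, draw a Poisson$(N_0)$ number of clusters on $U$. In each cluster, choose $F$ uniformly among the sets of links within $U$. Let $\pi_U$ be the law of one such cluster, $\eta_U$ the resulting Poisson process, and $\Lambda$ the law of the unordered collection of all their records. For a signed measure $\nu$ on $v$-tuples of records, let $\Lambda*\nu$ be the image of $\Lambda\otimes\nu$ under pooling.

The product $\pi_\cP=\bigotimes_{U\in\cP}\pi_U$ is the uniform mixture of the $P_F$ with $F\subseteq E_\cP$. Hence
\begin{equation}\label{eq:dom}
P_F\le2^{|E|}\pi_\cP\qquad\text{for }F\subseteq E_\cP.
\end{equation}
Let $\|\nu\|_\cP$ be the $L^2(\pi_\cP)$ norm of $\ell=d\nu/d\pi_\cP$. Call $\nu$ \emph{degenerate} if integrating out any one record gives the zero measure. We claim that for degenerate $\nu$ and every $\cP=\{U_1,\dots,U_r\}$,
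\begin{equation}\label{eq:hide}
\|\Lambda*\nu\|_{TV}\le N_0^{-r/2}\|\nu\|_\cP.
\end{equation}
To see this, add the records indexed by $U_j$ to $\eta_{U_j}$ as one extra point, for each $j$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
\[
\E\sum_{\omega\in\eta_U}\psi(\omega,\eta_U)=N_0\int\E\psi(\omega,\eta_U+\delta_\omega)\,\pi_U(d\omega)
\]
for nonnegative or integrable $\psi$. Apply it to each of the independent processes $\eta_{U_j}$. The resulting signed law of $(\eta_U)_U$ then has density
\[
N_0^{-r}\sum_{\omega_1\in\eta_{U_1}}\cdots\sum_{\omega_r\in\eta_{U_r}}\ell(\omega_1,\dots,\omega_r)
\]
with respect to the original law. By degeneracy, $\ell$ has mean zero in each argument. Distinct summands are therefore orthogonal given the Poisson counts, and the density has second moment $N_0^{-r}\|\nu\|_\cP^2$. Pooling cannot increase total variation, which proves \eqref{eq:hide}.

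\emph{Step 2: a projection.} Let the Markov kernel $\mathcal T_a$ replace record $a$ by an independent standard normal record. These kernels commute and are idempotent. Hence $\mathcal D=\prod_{a\in V}(\mathrm{id}-\mathcal T_a)$ maps every signed measure to a degenerate one.

Applied to $P_F$, the kernel $\mathcal T_a$ deletes the links at $a$. By \eqref{eq:dom}, any product $\mathcal T$ of these kernels satisfies $\mathcal T\pi_\cP\le2^{|E|}\pi_\cP$. Therefore
\[
\|\mathcal T\nu\|_\cP^2\le2^{|E|}\int\Big(\frac{d\mathcal T\nu}{d\mathcal T\pi_\cP}\Big)^2d\mathcal T\pi_\cP\le2^{|E|}\|\nu\|_\cP^2,
\]
where the second step is the conditional Jensen inequality. Expanding $\mathcal D$ gives $\|\mathcal D\nu\|_\cP\le C\|\nu\|_\cP$.

\emph{Step 3: choosing the partition pointwise.} Let $\Delta=\sum_F(-1)^{|E\setminus F|}P_F$. Pairing sets $F$ that differ in one fixed link at $a$ shows that $\mathcal T_a\Delta=0$. Hence $\Delta=\mathcal D\Delta$.

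For each $F$, divide the sample space into disjoint sets $A_{F,\cP}$ on which $\cP$ maximizes $N^{|\cP|}\varphi_{F_\cP}$. Let $\nu_{F,\cP}$ be the restriction of $P_F$ to $A_{F,\cP}$. Then $\Delta=\sum_{F,\cP}(-1)^{|E\setminus F|}\mathcal D\nu_{F,\cP}$. By \eqref{eq:hide}, Step 2 and \eqref{eq:dom},
\[
\|\Lambda*\mathcal D\nu_{F,\cP}\|_{TV}^2\le CN^{-|\cP|}\int_{A_{F,\cP}}\frac{\varphi_F^2}{\varphi_{F_\cP}}\le\frac{CJ}{N^2}.
\]
Summing over the boundedly many pairs gives $\|\Lambda*\Delta\|_{TV}\le C\sqrt J/N$.

\emph{Step 4: two priors.} We use the method of two fuzzy hypotheses (Tsybakov, 2009). Let $P_+$ and $P_-$ be the uniform mixtures of $P_F$ over sets with $|E\setminus F|$ even and odd, respectively. Then $P_+-P_-=2^{1-|E|}\Delta$. Under prior $\pm$, add to the background $m=\lfloor c_2N\min(1,J^{-1/2})\rfloor$ independent clusters drawn from $P_\pm$. Exchanging these clusters one at a time shows that the two laws of the pooled records differ by at most $Cm\sqrt J/N$ in total variation. This is at most $1/2$ for a small enough $c_2\le1/(4v)$.

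Add isolated units to bring the total to $N$, and assign labels uniformly at random. If the pool already exceeds $N$ units, use $N$ isolated units instead. This defines two priors on cluster panels. The data are the same Markov kernel of the pooled records under both. Hence the two error probabilities of any test sum to at least $3/4$.

The size of the pool has mean at most $N/2$ and variance at most $CN$. The sum $X=\sum f(F)$ over its clusters has variance at most $CN$ under each prior, and its two means differ by $m'=2^{1-|E|}|c_H|m$. Let $C_2$ be a large constant. If $m<C_2\sqrt N$, then $N^{-1/2}\ge c\min(1,J^{-1/2})$ and the claim holds.

Otherwise $N\ge C_2^2$. By Chebyshev's inequality, with probability at least $7/8$ under each prior, the pool has at most $N$ units and $X$ lies within $m'/4$ of its mean. Given an estimator, multiply it by $N$ and choose the prior whose mean is nearer. On the event just described, a wrong choice implies an estimation error of at least $m'/(4N)$. Such an error therefore has probability at least $1/4$ under one of the priors. Hence $R\ge m'/(8N)$.
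\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

For $H\in\cH_\theta$ and $e=(i,j)$, let $S_e$ have the entry $\rho$ in positions $(y_i,x_j)$ and $(x_j,y_i)$. Then $\|S_F\|\le D\rho\le1/2$, $\tr S_e=0$, and $\tr(S_eS_{e'})=2\rho^2\mathbf 1(e=e')$. Each cluster panel is an instance of \eqref{eq:model} of type (U), with $\alpha=0$ and independent $x_t\sim N(0,I)$ and $u_t\sim N(0,I-\Gamma\Gamma')$. With $f$ as in Lemma~\ref{lem:mobius}, the target is $\theta-c_0$ and $c_H\neq0$. Proposition~\ref{pr:lower} gives
\begin{equation}\label{eq:low}
R_U(\theta)+N^{-1/2}\ge c\min(1,J^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:order}]
The upper bound follows from \eqref{eq:expand}, Lemma~\ref{lem:block} with $L=2$, and Lemma~\ref{lem:weighted}(a). For the lower bound, take $H\in\cH_\theta$ with $v$ vertices and keep only the partition into singletons:
\[
J\le N^{2-v}\sum_F\int\frac{\varphi_F^2}{\varphi_\emptyset}=N^{2-v}\sum_F\det(I-S_F^2)^{-T/2}\le CN^{2-v}\exp(CT\rho^2).
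\]
Now apply \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Fix $H\in\cH_\theta$, and take $\lambda$ and $p$ from Lemma~\ref{lem:dual}.

\emph{Lower bound.} A maximum is at least any weighted geometric mean, so
\[
J\le N^{2-\E_\lambda|\cP|}\sum_F\int\varphi_F^2\prod_\cP\varphi_{F_\cP}^{-\lambda(\cP)}.
\]
Each integrand has the form $\prod_l\varphi_{F_l}^{a_l}$ with $\sum_la_l=1$. Write $S_l=S_{F_l}$ and $\bar S=\sum_la_lS_l$. For small $\rho$ the integral is finite, and its logarithm is
\begin{align*}
&-\frac T2\Big\{\sum_la_l\log\det(I+S_l)+\log\det\sum_la_l(I+S_l)^{-1}\Big\}\\
&\qquad=\frac T4\Big\{\tr\bar S^2-\sum_la_l\tr S_l^2+O(\rho^3)\Big\}.
\end{align*}
A link $e\in F$ has total weight $2-(1-p_e)=1+p_e$. Thus $\tr\bar S^2=2\rho^2\sum_{e\in F}(1+p_e)^2$ and $\sum_la_l\tr S_l^2=2\rho^2\sum_{e\in F}(1+p_e)$. The logarithm is therefore
\[
\tfrac12T\rho^2\sum_{e\in F}p_e(1+p_e)+o(\log N).
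\]
By \eqref{eq:dual}, $J\le N^{\Psi_H(\kappa)+o(1)}$. Choosing $H$ to minimize $\Psi_H(\kappa)$ in \eqref{eq:low} proves (a) and the lower bound in (b).

\emph{Upper bound.} Fix $w>1$ and a block length with $L/(L-1)<w^2$. Set $\tau^2=w^2/T$, so that $\mu^2=T\rho^2/w^4\to\infty$, and take $K$ from Lemma~\ref{lem:taylor}. Since $\rho\to0$, we have $K=o(T)$ and $\|\Gamma\|\to0$. Hence $s^2/(n-|E|K)\le\tau^2$ for large $N$, and Lemma~\ref{lem:transfer} applies.

Use the polynomials \eqref{eq:qe}. For link $e$,
\[
g(\rho)=\bar\Phi(p_e\mu)\ge c\mu^{-1}\exp(-p_e^2\mu^2/2),\qquad g(0)\le\exp\{-(1+p_e)^2\mu^2/2\}.
\]
Both $g(0)$ and $\exp(-\mu^2)$ are $o(g(\rho))$, so the denominator in \eqref{eq:qe} is $\{1+o(1)\}g(\rho)$. Since $q_e(0)=0$ and $q_e(\rho)=1$, the statistic $\widehat Q_H$ is unbiased for $n_H(G)$. By Lemma~\ref{lem:taylor}, we may apply Lemma~\ref{lem:motif} with
\[
a_e=C\mu^2\exp\{(p_e^2-2p_e-1)\mu^2/2\},\qquad b_e=C\mu^2\exp(p_e^2\mu^2/2)\ge1.
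\]
The term indexed by $(F_0,F_1)$ is then at most $N$ to the power
\[
k(E\setminus F_0)+\frac{\kappa}{2w^4}\Big\{\sum_{e\in E}p_e^2-\sum_{e\in F_0}(1+2p_e)\Big\}+o(1).
\]
By \eqref{eq:foc}, this power is at most $2-\Psi_H(\kappa)+2\kappa|E|(1-w^{-4})+o(1)$. Divide the variance by $N^2$, combine the motifs through \eqref{eq:expand}, and let $w\downarrow1$. This gives $R_U(\theta)\le N^{-\Psi_\theta(\kappa)/2+o(1)}$. Since $\Psi_\theta\le1$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:closed}]
Let $\bar p$ be the average of the $p_e$. Averaging over the random tree gives $\mst_H(p)\le(v-1)\bar p$. Convexity gives $\sum_ep_e(1+p_e)\ge|E|\bar p(1+\bar p)$. Both are equalities for constant $p$, and the maximum in \eqref{eq:kappa} is nonnegative. It therefore suffices to maximize $2\{(v-1)\bar p-1\}/\{|E|\bar p(1+\bar p)\}$ over $(0,1]$. The maximizer is $\min\{1,1/(\sqrt v-1)\}$, which yields the two formulas.
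\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:links}]
Give each unit $i\le N/4$ one source $j_i$, through a uniformly random injection into $\{j:j>N/2\}$. Use the Gaussian model described at the start of this section. Fix $i$ and reveal the other sources. Then $j_i$ is uniform over at least $N/4$ units.

Let $P_0$ be the law with link $(i,j_i)$ deleted, which does not depend on $j_i$. Let $\ell$ be the likelihood ratio of the true law to $P_0$. Under the true law, $\log\ell$ has mean $-\frac T2\log(1-\rho^2)$ and variance $T\rho^2$. Hence $\Pr(\ell>N^{1-2\epsilon})\to0$ for some $\epsilon>0$. Let $A_i$ be the set of sources listed for $i$. Changing measure to $P_0$ gives
\[
\Pr(j_i\in A_i,\ |A_i|\le N^\epsilon,\ \ell\le N^{1-2\epsilon})\le N^{1-2\epsilon}\cdot4N^{\epsilon-1}\to0.
\]
Only $O(N^{1-\epsilon})$ units can have $|A_i|>N^\epsilon$. The expected number of true links listed is thus $o(N)$ under the prior, and hence under some network.
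\end{proof}

\section{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{pr:break}]
The first $\lfloor a_0T\rfloor$ periods precede the break and the last $\lfloor a_0T\rfloor$ follow it. Consider either window, call its coefficient matrix $\Gamma$, and split it into halves. With $\Gamma^*=\Gamma+\delta\Pi$,
\[
\delta=\frac{N^{-1}\{\tr\Cov(y_t,z_t)-\langle\Gamma^*,\Pi\rangle\}}{N^{-1}\{\tr\Var(z_t)-\|\Pi\|_F^2\}},
\]
and the denominator is at least $1/M$.

Estimate the four terms on the first half. The entries of $y_t$ and $z_t$ have bounded fourth central moments. The sample analogues of the two normalized traces are therefore unbiased with variance $O(1/T)$. The block covariances of $(y_t,z_t)$ with $x_t$, for $L=2$, satisfy \eqref{eq:score} with mean $(\Gamma^*,\Pi)$ and bounded $s$. Lemma~\ref{lem:transfer}, with $\tau^2=C/T$, gives unbiased estimators of the two normalized quadratic terms. Their variances are at most $CN^{-2}(N\tau^2+N^2\tau^4)=O(1/T)$. The resulting ratio satisfies $|\hat\delta-\delta|\le\rho/(8M)$ with probability at least $1-C/T$.

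Condition on a first half for which this holds. On the second half, $y_t-z_t\hat\delta$ follows \eqref{eq:model} with bounded error covariance and coefficient matrix $\Gamma+(\delta-\hat\delta)\Pi$. The perturbation has entries of size at most $\rho/8$ and squared Frobenius norm at most $N\rho^2/64$. Apply Lemma~\ref{lem:weighted}(b), with $(\rho/2,2M+1)$ in place of $(\rho,M)$. Its target is exactly $\bar d$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:corr}]
Let $\epsilon=1/\{16D(D+1)M^2\}$. If $T\ge C\log N$, the sample covariance of $x_t$ on the first half is entrywise within $\epsilon$ of $\Sigma$ with probability tending to one. This follows from Bernstein's inequality and a union bound. Choose any $\widehat\Sigma$ in the assumed class that is also within $\epsilon$ of the sample covariance, and report zero if none exists.

On the second half, the matrices $\xi_k\widehat\Sigma^{-1}$ have conditional mean
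\[
\Gamma\Sigma\widehat\Sigma^{-1}=\Gamma+\Gamma(\Sigma-\widehat\Sigma)\widehat\Sigma^{-1}.
\]
They satisfy the variance bound in \eqref{eq:score} with bounded $s$, by Lemma~\ref{lem:block} applied to $\Sigma^{-1/2}x_t$. The second term has entries of size at most $DM\rho\cdot2\epsilon\cdot(D+1)M=\rho/8$. Moreover $\|\Gamma\Sigma\widehat\Sigma^{-1}\|_F^2\le CN\rho^2$. Apply Lemma~\ref{lem:weighted}(b) as in the previous proof, and truncate the estimate to $[0,D]$. This proves sufficiency.

If $T\rho^2$ is bounded, Theorem~\ref{th:order} gives the lower bound. For $T\le c\log N$, apply Proposition~\ref{pr:lower} to a path on three vertices. Its first edge sets $\Cov(y_1,x_2)=3\rho/2$ and its second sets $\Cov(x_2,x_3)=1/2$, so that $\|S_F\|\le5/8$. Let $f(F)$ be the number of links in the implied regression of $y$ on $x$. The first edge alone gives $\gamma_{12}=3\rho/2$. The second alone gives no link. Together they give $\gamma_{12}=2\rho$ and $\gamma_{13}=-\rho$. All cluster panels lie in the assumed class, and $c_H=2-1=1$. The partition into singletons gives $J\le4N^{-1}\exp(CT)$, which tends to zero for small $c$.
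\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rho}]
Reserve a fraction $\epsilon>0$ of the periods, where $(1-\epsilon)\kappa>\kappa_\theta$. Use them to estimate
\[
m_r=N^{-1}\sum_{i\ne j}(\gamma_{ij}/\rho_0)^r=\bar d\,(\rho/\rho_0)^r,\qquad r=4,5.
\]
By Lemma~\ref{lem:transfer} with $\tau^2=C/T$, the variances are $O\{(\tau/\rho_0)^8+N^{-1}\}=O\{(\log N)^{-4}\}$. With probability tending to one, both errors are below $(\log N)^{-7/4}$. Work on this event.

If $\hat m_4\le(\log N)^{-1/2}$, report $c_0$. The error is $O(\bar d)=o(1)$, because $n_H(G)\le CN\bar d$.

Otherwise $\hat\rho=\rho_0\hat m_5/\hat m_4$ has relative error $O\{(\log N)^{-5/4}\}$. Run the estimator of Theorem~\ref{th:sharp} on the remaining periods, using $\hat\rho$ and the value of $\kappa$ that it implies. The ratio $g(\rho)/g(\hat\rho)$ equals $\bar\Phi(p_e\mu+o(1/\mu))/\bar\Phi(p_e\mu)$, which tends to one. Thus $q_e(\rho)=1+o(1)$, the bias is $o(1)$, and the bounds $a_e,b_e$ still hold. They are uniform over $p\in[0,1]^E$, and $\Psi_H$ is continuous and nondecreasing. For $w$ close to one, the variance therefore tends to zero uniformly in $\rho$. Truncating to the range of $\theta$ gives convergence in mean square.
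\end{proof}

\section{Useful lemmas}

\begin{lemma}\label{lem:mobius}
Let $c_0$ be the value of $h$ at an isolated unit. For a set of links $F$, let $f(F)=\sum_i\{h(F,i)-c_0\}$. Then \eqref{eq:expand} holds with $c_H=\sum_{F\subseteq E}(-1)^{|E\setminus F|}f(F)$, and only finitely many motifs have $c_H\ne0$.
\end{lemma}

\begin{proof}
Define $c_H$ by the same formula for every nonempty link set $E$, connected or not. By M\"obius inversion, $f(G)$ is the sum of these coefficients over the nonempty link sets in $G$. Let $r$ be the radius of $h$. Suppose some $e\in E$ lies outside the radius-$r$ neighborhood of $i$ in $H$. Then $h(F,i)$ does not depend on whether $e\in F$, so $i$ contributes zero to $c_H$. Hence $c_H\neq0$ requires that $H$ be contained in one such neighborhood. Such graphs are connected, and the degree bound leaves finitely many of them.
\end{proof}

\begin{lemma}\label{lem:dual}
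For a distribution $\lambda$ on partitions of $V$, let $p_e$ be the probability that $e$ joins different cells. Then
\begin{equation}\label{eq:dual}
\Psi_H(\kappa)=\min_\lambda\Big\{2-\E_\lambda|\cP|+\frac\kappa2\sum_ep_e(1+p_e)\Big\}.
\end{equation}
At a minimizer, $p$ solves \eqref{eq:psi}, and for every $F\subseteq E$,
\begin{equation}\label{eq:foc}
k(E\setminus F)+\frac\kappa2\Big\{\sum_{e\in E}p_e^2-\sum_{e\in F}(1+2p_e)\Big\}\le2-\Psi_H(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
A partition $\cP$ cuts at least $|\cP|-1$ links of every spanning tree. Hence $\E_\lambda|\cP|-1\le\mst_H(p)$, and the objective in \eqref{eq:dual} is at least the objective in \eqref{eq:psi} at $p$.

Conversely, take any $p'\in[0,1]^E$ and draw $u$ uniformly from $[0,1]$. Let $\cP$ consist of the components of $(V,\{e:p'_e\le u\})$. By Kruskal's algorithm, $|\cP|-1$ is the number of links of a minimum spanning tree with weight above $u$. Thus $\E|\cP|-1=\mst_H(p')$, while $e$ is cut with probability at most $p'_e$. This proves \eqref{eq:dual} and shows that the minimizing $p$ solves \eqref{eq:psi}.

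At a minimizer, the derivative in the direction of the point mass at any partition $\cP_0$ is nonnegative. That is,
\[
|\cP_0|-\frac\kappa2\sum_{e\text{ cut by }\cP_0}(1+2p_e)\le\E_\lambda|\cP|-\frac\kappa2\sum_ep_e(1+2p_e)=2-\Psi_H(\kappa)-\frac\kappa2\sum_ep_e^2.
\]
Let $\cP_0$ consist of the components of $(V,E\setminus F)$. Every link that it cuts belongs to $F$, which gives \eqref{eq:foc}.
\end{proof}

\end{document}
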